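# Faster convergence of a deep neural network method for obstacle problems with arbitrary free boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we analyze the penalized Ritz method with $\mathrm{ReLU}^3$ networks for the obstacle problem in dimension $d\ge2$. For accuracy $\epsilon$ in $H^1$, Cheng, Shen, Wang and Liang require width $O(\epsilon^{-d})$ and $O(\epsilon^{-2d-2}\log\frac1\epsilon)$ samples. For the same loss, we prove that width $\epsilon^{-\kappa/2}$ and $\epsilon^{-\kappa-2}$ samples suffice, up to an arbitrarily small loss in the exponents. The error is measured against the exact solution. For their data classes on a $C^{1,1}$ domain, $\kappa=d$. For smooth data with the obstacle strictly below the boundary values, $\kappa=\max\{\frac{d-2}2,\frac{2(d-1)}7\}$, and $\kappa=\frac{d-2}2$ under the usual nondegeneracy condition. Nothing is assumed about the regularity of the free boundary.

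*Keywords:* Obstacle problems; Deep neural networks; Error analysis; Singular free boundaries

## 1. Introduction

The obstacle problem is the model example of an elliptic variational inequality. Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded domain. Given a load $f$, an obstacle $g$ and boundary values $h\ge g|_{\partial\Omega}$, one seeks $u$ such that

$$
\begin{cases}-\Delta u\ge f,\quad u\ge g,\quad(-\Delta u-f)(u-g)=0&\text{in }\Omega,\\ u=h&\text{on }\partial\Omega.\end{cases}\tag{1}
$$

The second derivatives of $u$ jump across the free boundary, so in general $u\notin H^{5/2}$, however smooth the data are. This limits the order of classical finite element methods [2].

Neural network solvers for (1) have been based on energy minimization [1,3], min–max formulations [4], first-order least squares [5] and residual iterations [6]. Khan, Mardal and Mishra [7] study optimal recovery rates for a residual loss on deterministic grids. The closest work is that of Cheng, Shen, Wang and Liang [1], who use the deep Ritz loss [8] with penalty terms and random samples. Their Theorem 3 asks for width $O(\epsilon^{-d})$ and $O(\epsilon^{-2d-2}\log\frac1\epsilon)$ samples to approximate a penalized solution.

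For linear equations with $u\in H^s$, Lu et al. [9] showed that the deep Ritz method needs at most $\epsilon^{-2-d/(s-1)}$ samples, up to logarithms. Even if this bound is carried over to (1), it stops at $\epsilon^{-2-2d/3}$. Networks approximate piecewise smooth functions faster when the interfaces are smooth [10]. However, smooth data can produce free boundaries with Cantor sets of singular points [11].

In this work, we pass this barrier in every dimension without changing the loss or the sampling. For instance, for $d\ge4$ and smooth data with $g<h$ on $\partial\Omega$, the sample exponent $2d+2$ of [1] is replaced by any number larger than $(d+2)/2$. The main step is a covering theorem. It shows that, for the purpose of approximation, a nondegenerate free boundary costs no more than a set of codimension two.

Several ideas come from regularity theory. The linearization to a thin obstacle problem is due to Figalli and Serra [12]; see also [13]. Comparison with squares of polynomials and related barrier arguments appear in [14,15]. In particular, Franceschini and Zatoń [15] obtain pointwise expansions of every order at singular points outside a set of Hausdorff dimension at most $d-2$. We need instead to count balls at all scales, including those on which the free boundary is regular but strongly curved. The counting of exceptional scales follows the quantitative stratification of Cheeger and Naber [16].

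Section 2 decomposes the error, bounds the approximation and statistical errors, and proves the main theorem. Section 3 gives examples, and Section 4 concludes.

## 2. Error analysis of obstacle problems

Write
$$w=u-g,\qquad F=-\Delta g-f,\qquad\Lambda=\{w=0\},\qquad\lambda=-\Delta u-f.$$
We consider three sets of assumptions, each with its own exponent $\kappa$.

- **(A1)** $\partial\Omega\in C^{1,1}$, $f\in L^\infty(\Omega)$, $g\in W^{2,\infty}(\Omega)$ and $h\in W^{2,\infty}(\partial\Omega)$. Here $\kappa=d$.
- **(A2)** $\partial\Omega$ and $h$ are smooth, $f,g\in C^\infty(\overline\Omega)$, and $g<h$ on $\partial\Omega$. Here $\kappa=\max\{\frac{d-2}2,\frac{2(d-1)}7\}$.
- **(A3)** (A2) holds and $F>0$ on $\Lambda$. Here $\kappa=\frac{d-2}2$.

In all cases $u\in W^{2,q}(\Omega)$ for every $q<\infty$ and $0\le\lambda=F1_\Lambda\in L^\infty(\Omega)$; see [17]. In particular, $u\in C^{1,\gamma}(\overline\Omega)$ for every $\gamma<1$.

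Let $J(v)=\int_\Omega(\frac12|\nabla v|^2-fv)$. The loss of [1] and its discrete form are
$$\mathcal L(v)=J(v)+\alpha\int_\Omega[g-v]_+^2+\beta\int_{\partial\Omega}(v-h)^2,$$
$$\widehat{\mathcal L}(v)=|\Omega|\,P_N\big(\tfrac12|\nabla v|^2-fv+\alpha[g-v]_+^2\big)+\beta|\partial\Omega|\,P_M(v-h)^2.\tag{2}$$
Here $P_N$ and $P_M$ are averages over $N$ and $M$ independent uniform points of $\Omega$ and $\partial\Omega$, respectively.

### 2.1. Deep neural network approximation

Let $\mathcal N(\mathcal D,\mathcal W)$ be the set of fully connected networks of depth $\mathcal D$ and width at most $\mathcal W$ with activation $[\,\cdot\,]_+^3$. As in [1, Lemma 4], we bound the networks and their gradients. Fix $\mathcal B\ge\|u\|_{W^{1,\infty}(\Omega)}+1$ and put
$$\mathcal P=\{v\in\mathcal N(\mathcal D,\mathcal W):\|v\|_{W^{1,\infty}(\Omega)}\le\mathcal B\}.$$
Let $u_\theta\in\mathcal P$ be any measurable output of training, and define
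$$\mathcal E_{opt}=\mathbb E\big[\widehat{\mathcal L}(u_\theta)-\inf_{\mathcal P}\widehat{\mathcal L}\big].$$
Constants $C$ may depend on the data, $\mathcal B$, $\mathcal D$ and fixed exponents. They never depend on $\epsilon,\alpha,\beta,\mathcal W,N$ or $M$.

### 2.2. Error decomposition

For $v\in\mathcal P$ and $e=v-u$, set
$$\ell_v=\tfrac12|\nabla v|^2-\tfrac12|\nabla u|^2-(f+\lambda)e,\qquad\ell^\partial_v=e^2-e\,\partial_nu,$$
$$\widehat{\mathcal R}(v)=|\Omega|P_N\ell_v+|\partial\Omega|P_M\ell_v^\partial.$$
Green's formula and the Friedrichs inequality give
$$\mathcal R(v):=\mathbb E\widehat{\mathcal R}(v)=\tfrac12\|\nabla e\|_{L^2(\Omega)}^2+\|e\|_{L^2(\partial\Omega)}^2\ge c\|e\|_{H^1(\Omega)}^2.\tag{3}$$
Define
$$\mathcal E_{app}(v)=\|\nabla e\|^2_{L^2(\Omega)}+\int_\Omega\lambda|e|+\|e\|_{L^\infty(\partial\Omega)},\qquad
\mathcal E_{sta}=\Big[\mathbb E\sup_{v\in\mathcal P}\big(\tfrac12\mathcal R(v)-\widehat{\mathcal R}(v)\big)\Big]_+.$$
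Note that $\mathcal E_{sta}$ does not involve the penalty parameters.

**Lemma 1.** *Let $\alpha>0$ and $\beta\ge2$. For every deterministic $\bar u\in\mathcal P$ with $\bar u\ge g$,*
$$\mathbb E\|u_\theta-u\|_{H^1(\Omega)}^2\le C\big(\mathcal E_{app}(\bar u)+\beta\,\mathcal E_{app}(\bar u)^2+\mathcal E_{sta}+\mathcal E_{opt}+\alpha^{-1}+\beta^{-1}\big).$$

**Proof.** Since $\lambda\ge0$ and $\lambda g=\lambda u$, we have the pointwise inequalities
$$\alpha[g-v]_+^2\ge-\lambda e-\frac{\lambda^2}{4\alpha},\qquad\beta e^2\ge\ell_v^\partial-\frac{(\partial_nu)^2}{4(\beta-1)}.$$
Hence $\widehat{\mathcal R}(v)\le\widehat{\mathcal L}(v)-\widehat{\mathcal L}(u)+C(\alpha^{-1}+\beta^{-1})$ for all $v\in\mathcal P$. Taking $v=u_\theta$ and expectations, we obtain
$$\tfrac12\mathbb E\mathcal R(u_\theta)\le\mathcal E_{sta}+\mathcal E_{opt}+\mathcal L(\bar u)-\mathcal L(u)+C(\alpha^{-1}+\beta^{-1}).$$
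The obstacle penalty vanishes at $\bar u$. With $\bar e=\bar u-u$, Green's formula therefore gives
$$\mathcal L(\bar u)-\mathcal L(u)=\int_\Omega\big(\tfrac12|\nabla\bar e|^2+\lambda\bar e\big)+\int_{\partial\Omega}\big(\bar e\,\partial_nu+\beta\bar e^2\big).$$
The claim follows from (3). □

### 2.3. Approximation error

Fix an integer $k>d+2$. For a ball $B=B_r(x)$, write $cB=B_{cr}(x)$, and let $B_r=B_r(0)$. Until the end of Lemma 3, $(w,F)$ denotes a general pair. We call it a *solution* in an open set if $w\ge0$, $w\in W^{2,q}_{loc}$ for all $q<\infty$, and
$$\Delta w=F1_{\{w>0\}}\le F.$$
The pair coming from (1) is a solution. Locally uniform limits of solutions with continuous right-hand sides are solutions.

We use the following known results.

- **(R1)** If $(w,F)$ is a solution in $12B$ and $w$ has a zero in $\overline{3B}$, then $\|w(x+r\,\cdot)\|_{W^{2,q}(B_{11})}\le C_qr^2\|F\|_{L^\infty(12B)}$, by the Harnack inequality and interior estimates. If $(w,F)$ is a solution in $B$, $F\ge c>0$ and $w(x)>0$, then $\sup_Bw\ge cr^2/(2d)$. See [18].
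- **(R2)** A solution in $\mathbb R^d$ with $F=2$ that is homogeneous of degree two is either zero, or $[y\cdot e]_+^2$ with $|e|=1$, or a nonnegative quadratic form with trace one [18, Chapter 3].
- **(R3)** There are $m\ge k$ and $\delta_*,r_*,C>0$, depending only on $d$ and $k$, with the following property. Let $(w,F)$ be a solution in $B_1$ with $\|F-2\|_{C^m}+\|w-[y_d]_+^2\|_{L^\infty}\le\delta_*$. Then, in $B_{r_*}$, we have $\{w>0\}=\{y_d>\varphi(y')\}$, and the $C^{k+2}$ norms of $\varphi$ and of $w|_{\{w>0\}}$ are at most $C$. This is the regularity theorem for flat free boundaries [19,20,21]; compare [22, Proposition 2.1].
- **(R4)** Let $H=\{y_d=0\}$. Let $s$ be locally Lipschitz, even in $y_d$, superharmonic, nonnegative on $H$, and harmonic outside $H\cap\{s=0\}$. Then the boundary of $H\cap\{s=0\}$ relative to $H$ has Hausdorff dimension at most $d-2$ [23, Theorem 1.1].

**Definition 1.** A ball $B=B_r(x)$ is *$A$-regular* if
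$$w(x+r\,\cdot)=a_0+a_1[b_1]_+^2+a_2[b_2]_+^2\ \text{ in }B_2,\qquad\|a_i\|_{C^k(B_2)},\|b_i\|_{C^k(B_2)}\le A.\tag{4}$$
An *$A$-subdivision* of $B$ is a cover of $\overline B$ by at most $A$ open balls with centers in $\overline B$ and radii in $[r/A,r/10]$. The *excess* of $B$ is
$$E(B)=\min\{\|w-\phi^2\|_{L^\infty(2B)}:\phi\text{ is a polynomial of degree at most }k\}.$$

A member $B'$ of a subdivision satisfies $cB'\subset cB$ for $c\ge2$, so $E(B')\le E(B)$. If $w$ and $\|F\|_{C^m}$ are bounded, interior estimates show that every ball with $r\le1$ and $w>0$ on $\overline{3B}$ is $A$-regular for a fixed $A$.

Let $(w_j,F_j)$ be solutions with $w_j\to w_\infty$ locally uniformly and $F_j$ bounded in $C^m$. We call a point $y$ *good* if, for some $A$ and some $\rho\le1/10$, the ball $B_\rho(y)$ is $A$-regular for $w_j$ for all large $j$. A point $y$ is good in each of the following cases.

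1. $w_\infty(y)>0$. This follows from interior estimates.
2. $F_j\to2$ and $w_\infty=0$ near $y$. By (R1), $w_j$ then vanishes in a fixed neighborhood of $y$.
3. $F_j\to2$ in $C^m$ and $w_\infty=[(\,\cdot-y)\cdot e]_+^2$ near $y$. By (R3) and Taylor's formula across the graph, $w_j$ is then a single term $a[b]_+^2$ with uniform $C^k$ bounds.

Let $\mathcal S$ be the set of solutions in $B_{12}$ such that $F\ge\frac12$, $\|F\|_{C^m}\le2$, and $w$ has a zero in $\overline{B_3}$. Fix $\tau>d-2$ and set
$$\Phi(B)=r^\tau\big(E(B)+r^k\big)^{d/k},\qquad
D(B)=\min_{z\in\overline{3B},\,w(z)=0}\ \frac1{r^{d+4}}\int_{4B}|(y-z)\cdot\nabla w-2w|^2\,dy,$$
with $\min\emptyset=\infty$. The next lemma is the central step.

**Lemma 2.** *There is $A=A(d,k,\tau)$ with the following property. Let $(w,F)\in\mathcal S$, $12B\subset B_{12}$, $r\le1/A$ and $D(B)\le1/A$. Then $B$ has an $A$-subdivision such that $\sum\Phi(B')\le\frac12\Phi(B)$, where the sum runs over the members that are not $A$-regular.*

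**Proof.** *Step 1: compactness.* Suppose that the claim fails for $A=j$, with a pair $(w^j,F^j)$ and a ball $B^j=B_{r_j}(x_j)$. Put $c_j=F^j(x_j)/2\in[\frac14,1]$ and
$$w_j=\frac{w^j(x_j+r_j\,\cdot)}{c_jr_j^2},\qquad F_j=\frac{F^j(x_j+r_j\,\cdot)}{c_j}.$$
We pass to subsequences freely. Since $c_jr_j^2\le1$, a ball that is regular for $w_j$ scales back to a ball that is regular for $w^j$. It therefore suffices to find one subdivision of $B_1$ that works for all large $j$.

Such a subdivision exists whenever the points of $\overline{B_1}$ that are not good form a set of dimension at most $d-2$. Indeed, cover this set by countably many small balls centered in it, with $\sum\rho_i^\tau\le\frac12$. Add a regular ball around each good point and extract a finite subcover. The quantity $E(B)+r^k$ does not increase under subdivision, so the required inequality holds.

We have $F_j\to2$ in $C^m$ and, by (R1), $w_j\to w_\infty$ in $C^1(\overline{B_4})$. Since $D(B^j)\to0$, the limit is homogeneous of degree two about a point of $\overline{B_3}$. By (R2), the preceding paragraph settles all cases except $w_\infty=\operatorname{dist}(\cdot,H)^2$, where $H$ is a hyperplane meeting $\overline{B_1}$. Choose coordinates with $H=\{y_d=0\}$, keeping the names $B_1,B_2$ for the same balls. All points outside $H$ are good.

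*Step 2: linearization.* Let $E_j=(E(B^j)+r_j^k)/(c_jr_j^2)$. Then $r_j^{k-2}\le E_j\to0$. Choose polynomials $\phi_j$ of degree at most $k$ such that
$$v_j=(w_j-\phi_j^2)/E_j\quad\text{satisfies}\quad|v_j|\le1\text{ in }B_2.$$
After changing signs, $\phi_j\to y_d$ coefficientwise. With $G_j=(F_j-\Delta\phi_j^2)/E_j$, we have
$$\Delta v_j\le G_j,\qquad\Delta v_j=G_j\ \text{ in }\{w_j>0\}\supset\{v_j>0\}.\tag{5}$$

The function $F_j$ differs from its Taylor polynomial of degree $k-1$ by $O(r_j^k)=o(E_j)$. Hence $G_j=\pi_j+o(1)$ uniformly, where $\pi_j$ is a polynomial of degree at most $2k$. On a fixed ball away from $H$, test $\Delta v_j=G_j$ with a cutoff function times each monomial of degree at most $2k$. This bounds the coefficients of $\pi_j$. Thus $G_j$ converges uniformly to a polynomial $\pi$.

We next prove compactness of $v_j$. All estimates are on compact subsets of $B_2$. By (5), both $\Delta[v_j]_+$ and $\Delta[-v_j]_+$ are at least $-C$. The bounded function $[-v_j]_+$ vanishes on $\{\phi_j=0\}$, and these hypersurfaces are uniformly smooth. The exterior ball barrier, applied on each side, gives
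$$v_j\ge-C|\phi_j|.$$

At a zero $z$ of $w_j$ we have $v_j(z)=-\phi_j(z)^2/E_j$, so $|\phi_j(z)|\le CE_j$. Consequently $v_j\ge-C(\rho+E_j)$ in $B_\rho(z)$. By (5), the mean of $v_j$ over this ball is at most $v_j(z)+C\rho^2\le C\rho^2$. The mean of $[v_j]_+$ is therefore at most $C(\rho+E_j)$. Since $\Delta[v_j]_+\ge-C$, its supremum over $B_{\rho/2}(z)$ obeys the same bound. We have shown that
$$|v_j|\le C\big(\operatorname{dist}(\cdot,\{w_j=0\})+E_j\big).$$
Where this distance exceeds $E_j$, interior estimates give $|\nabla v_j|\le C$. Together, these bounds yield
$$|v_j(y)-v_j(\tilde y)|\le C(|y-\tilde y|+E_j).$$

Hence $v_j$ converges locally uniformly to a locally Lipschitz function $v$. It satisfies $v\ge0$ on $H$ and $\Delta v\le\pi$, with equality outside $H\cap\{v=0\}$.

The map $R\mapsto\Delta(y_d^2R)$ is injective on polynomials of degree at most $2k$, because a harmonic function with zero Cauchy data vanishes. So $\pi=\Delta(y_d^2R)$ for some polynomial $R$. Let $U$ be the intersection of $B_2$ with its reflection in $H$. In $U$, the odd part of $v-y_d^2R$ is harmonic by the reflection principle. Denoting the even part by $s$, we obtain
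$$v=s+y_d\omega\ \text{ in }U,\qquad\omega\in C^\infty(U),\qquad\Delta(y_d\omega)=\pi,\tag{6}$$
where $s$ satisfies the hypotheses of (R4).

*Step 3: the case $s\equiv0$.* For $z\in H\cap\overline{B_1}$, let $T_z$ be the Taylor polynomial of $\omega$ at $z$ of degree $k-1$. Then
$$\frac{w_j-(\phi_j+E_jT_z/2)^2}{E_j}\longrightarrow y_d(\omega-T_z)$$
locally uniformly in $U$. For small $\rho$, the limit is bounded by $C\rho^k$ on $B_{2\rho}(z)$. Thus, for large $j$, the ball $B'$ corresponding to $B_\rho(z)$ satisfies $\Phi(B')\le C\rho^{\tau+d}\Phi(B^j)$, with $C$ independent of $\rho$.

Cover $H\cap\overline{B_1}$ by $C\rho^{1-d}$ such balls, and cover the rest of $\overline{B_1}$ by finitely many regular balls. For small $\rho$, this is the required subdivision.

*Step 4: the case $s\not\equiv0$.* A point of $H\cap U$ where $s>0$ is good, since $w_j\ge E_jv_j>0$ in a fixed neighborhood of it.

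Let $O$ be the interior of $H\cap\{s=0\}$ relative to $H$. Near $O$, odd reflection gives $s=-|y_d|b$ with $b$ analytic. Superharmonicity gives $b\ge0$ on $O$. By unique continuation, $b$ cannot vanish on a nonempty open subset of $O$. Its zero set in $O$ therefore has dimension at most $d-2$. By (R4) and Step 1, it remains to show that every $z\in O$ with $b(z)>0$ is good.

Choose $\rho$ such that $\overline{B_{2\rho}(z)}\subset U$ and $s\le-(d+1)y_d^2$ on this ball. Put
$$\psi_j=\phi_j+E_j\omega/2,\qquad s_j=(w_j-\psi_j^2)/E_j.$$
By (5) and (6), uniformly on this ball, $s_j\to s$, and $\Delta s_j=o(1)$ where $w_j>0$. For $\zeta\in B_\rho(z)$ with $\psi_j(\zeta)=0$, consider
$$T=s_j+(d+1)\psi_j^2-|y-\zeta|^2\quad\text{in }B_\rho(\zeta).$$
For all large $j$, independently of $\zeta$, we have:

- $T\le o(1)-\rho^2<0$ on $\partial B_\rho(\zeta)$;
- $T\le(d+1-E_j^{-1})\psi_j^2\le0$ where $w_j=0$;
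- $\Delta T=2+o(1)>0$ where $w_j>0$.

The maximum principle gives $w_j(\zeta)/E_j=T(\zeta)\le0$. Thus $w_j$ vanishes on the smooth hypersurface $\{\psi_j=0\}\cap B_\rho(z)$. So does $\nabla w_j$, since $w_j\ge0$.

It follows that each of $w_j1_{\{\pm\psi_j>0\}}$ is a solution with right-hand side $F_j$. These two functions converge to $[\pm y_d]_+^2$. By (R3), each has the form $a[b]_+^2$ near $z$ with uniform bounds. Their sum is $w_j$, so $z$ is good. □

We now iterate. In a *tree* of balls, the children of each subdivided ball form a subdivision of it. A tree may be infinite.

**Lemma 3.** *There are $A$ and $C$, depending only on $d,k,\tau$, such that every $(w,F)\in\mathcal S$ admits a tree of $A$-subdivisions with root $B_1$ and the following properties. Every undivided ball is $A$-regular. For every subdivided ball $B$, $w$ has a zero in $\overline{3B}$. Finally,*
$$\sum_{B\text{ subdivided}}\Phi(B)\le C.$$

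**Proof.** Take $A$ large and subdivide every ball that is not $A$-regular. For each such ball, $w$ has a zero in $\overline{3B}$. Use Lemma 2 when it applies. Otherwise, call the ball *exceptional* and use any $A$-subdivision.

We bound the number of exceptional balls on a branch by the monotonicity formula of Weiss [24]. Let $z\in\overline{B_3}$ be a zero of $w$. By (R1), the functions $w_\rho=\rho^{-2}w(z+\rho\,\cdot)$, $0<\rho\le7$, are bounded in $C^1(\overline{B_1})$. Therefore
$$W(\rho)=\int_{B_1}\big(|\nabla w_\rho|^2+2F(z)w_\rho\big)-2\int_{\partial B_1}w_\rho^2$$
is bounded. The function $\partial_\rho w_\rho=(y\cdot\nabla w_\rho-2w_\rho)/\rho$ is $O(1/\rho)$ and vanishes where $w_\rho=0$. Integration by parts gives
$$W'(\rho)=2\rho\int_{\partial B_1}|\partial_\rho w_\rho|^2+2\int_{B_1}\big(F(z)-F(z+\rho y)\big)\partial_\rho w_\rho.$$
The last term is bounded. Integrating in $\rho$, we find
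$$\int_{B_7(z)}\frac{|(y-z)\cdot\nabla w-2w|^2}{|y-z|^{d+4}}\,dy\le C.\tag{7}$$

Let $B^0,\dots,B^n$ be a branch of subdivided balls with radii $r_i$, and choose a zero $z\in\overline{3B^n}$. Then $z\in\overline{3B^i}$ and $4B^i\subset B_{7r_i}(z)$ for all $i$. Since the radii decrease geometrically,
$$\sum_ir_i^{-d-4}1_{4B^i}(y)\le C|y-z|^{-d-4}.$$
By (7), $\sum_iD(B^i)\le C$. Hence a branch contains at most $n_0=n_0(d,k,\tau)$ exceptional balls.

Let $n(B)$ be the number of exceptional proper ancestors of $B$. The sum of $(2A)^{-n(B)}\Phi(B)$ over the subdivided balls of a generation is at most half of the sum for the previous generation. Therefore $\sum\Phi(B)\le2(2A)^{n_0}\Phi(B_1)\le C$. □

We return to the pair $(w,F)$ of problem (1) and treat the region where $F$ degenerates. Put
$$\mu(B)=\|F\|_{L^\infty(12B)}+r^k,\qquad\Psi(B)=r^{d+2}\mu(B)^2.$$
Call $B=B_r(x)$ *nondegenerate* if $0<r^2F(x)\le1$ and
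$$\Big(\frac{w(x+r\,\cdot)}{r^2F(x)},\frac{F(x+r\,\cdot)}{F(x)}\Big)\in\mathcal S.$$

**Lemma 4.** *Assume (A2), $p>\frac{d-1}{d+6}$ and $2kp\ge d$. There is $A$ with the following property. If $12B\subset\Omega$, $r\le1/A$ and $\overline{3B}\cap\Lambda\neq\emptyset$, then $B$ has an $A$-subdivision with $\sum\Psi(B')^p\le\frac12\Psi(B)^p$. The sum runs over the members that are neither $A$-regular nor nondegenerate.*

**Proof.** Take counterexamples $B^j=B_{r_j}(x_j)$ with $A=j$, and set
$$w_j=\frac{w(x_j+r_j\,\cdot)}{r_j^2\mu(B^j)},\qquad F_j=\frac{F(x_j+r_j\,\cdot)}{\mu(B^j)}.$$
We have $|F_j|\le1$, and the derivatives of $F_j$ of each order greater than $k$ tend to zero. Along a subsequence, $F_j$ converges in $C^m$ to a polynomial $\pi$, and $w_j\to w_\infty$ in $C^1(\overline{B_4})$. Again, we seek one subdivision of $B_1$ that works for all large $j$.

If $\pi\equiv0$, use $C\rho^{-d}$ balls of radius $\rho$. For large $j$, they satisfy $\mu(B')\le2\rho^k\mu(B^j)$. Hence $\sum\Psi(B')^p\le C\rho^{(d+2)p}\Psi(B^j)^p$, and a small $\rho$ suffices.

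Let $\pi\not\equiv0$. Points with $w_\infty>0$ are good. If $\pi(y)>0$, a sufficiently small fixed ball $B'$ centered at $y$ is, for large $j$, either nondegenerate or free of zeros in $\overline{3B'}$. In the latter case it is regular.

The remaining points form the set $Z=\overline{B_1}\cap\{w_\infty=0,\ \pi\le0\}$. We claim that
$$\pi=|\nabla\pi|=0\quad\text{on }Z.\tag{8}$$
Otherwise, some $y\in Z$ lies on the boundary of a ball in which $\pi<0$. In that ball $w_\infty$ is strictly superharmonic, hence positive. Hopf's lemma gives $\nabla w_\infty(y)\ne0$, which is impossible at a minimum.

By (8), the ball $B'$ corresponding to $B_\rho(y)$, $y\in Z$, satisfies $\mu(B')\le C\rho^2\mu(B^j)$ for large $j$. Thus
$$\Psi(B')^p\le C\rho^{(d+6)p}\Psi(B^j)^p.$$
Since $\dim Z\le d-1<(d+6)p$, we can cover $Z$ by such balls with $\sum\rho_i^{(d+6)p}$ arbitrarily small. Add the balls around the other points and extract a finite subcover. □

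**Lemma 5.** *Assume (A2) or (A3). Let $\frac\kappa{\kappa+2}<p<1$ and $2kp\ge d$. For each $t\in(0,1)$, there is a cover of $\overline\Omega$ by*
$$n\le Ct^{-p-3d/k}$$
*balls $B=B_r(x)$ with $ct^{1/(d+2)}\le r\le1$ and the following property. On each $2B$ there is a function $w_B\ge0$ of the form (4), with $A$ independent of $t$, such that*
$$\delta_B:=t+\|(w-w_B)(x+r\,\cdot)\|_{C^1(B_2)}$$
*satisfies*
$$r^{d-2}\delta_B^2+r^d\|\lambda\|_{L^\infty(2B\cap\Omega)}\delta_B\le Ct,\qquad\delta_B\le Cr\,t^{1/(d+2)}.\tag{9}$$
*Moreover, $\delta_B=t$ if $2B$ meets $\partial\Omega$. Here $w$ and $g$ are extended smoothly across $\partial\Omega$.*

**Proof.** The set $\Lambda$ is compact in $\Omega$, and $w$ is smooth on $\overline\Omega\setminus\Lambda$. Cover $\Lambda$ by finitely many small balls centered in it, with $12B\subset\Omega$. Cover the rest of $\overline\Omega$ by finitely many regular balls. These are the roots.

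Under (A3), the roots centered in $\Lambda$ are nondegenerate if they are small enough. Under (A2), we have $p>\frac{d-1}{d+6}$, and we apply Lemma 4 repeatedly, stopping at regular or nondegenerate balls. The sum of $\Psi^p$ over the subdivided balls halves in each generation. Every nondegenerate ball is a root or one of at most $A$ children of such a ball. In both cases, therefore, $\sum\Psi^p\le C$ over all subdivided and nondegenerate balls obtained so far.

To each nondegenerate ball $B^*$, attach the rescaled tree of Lemma 3 with $\tau=(d+2)p$. This is allowed because $p>\frac{d-2}{d+2}$. A descendant $B$ of relative radius $\rho$ satisfies $\Psi(B)^p\le\rho^\tau\Psi(B^*)^p$. Its excess is at most its excess for the normalized pair. Consequently
$$\sum_{B\text{ subdivided}}\Psi(B)^pE(B)^{d/k}\le C.\tag{10}$$

Now stop each branch at the first ball that is undivided, or has $E(B)\le t^3$, or has $\Psi(B)\le t$. By (10), at most $Ct^{-p-3d/k}$ balls precede a stopping ball. Each of them has radius at least $ct^{1/(d+2)}$, since $t<\Psi(B)\le Cr^{d+2}$. The stopping balls therefore cover $\overline\Omega$ and have the stated number and radii. We choose $w_B$ as follows.

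- If $B$ is undivided, it is regular. Take $w_B=w$, so that $\delta_B=t$. Only in this case can $2B$ meet $\partial\Omega$.
- Otherwise, if $E(B)\le t^3$, take $w_B=\phi^2$ with $\phi$ optimal. In scaled variables, $\phi$ has bounded coefficients and $w-\phi^2$ is bounded in $C^{1,1/2}(B_2)$. Interpolation gives $\delta_B\le Ct$.
- Otherwise $\Psi(B)\le t$, and we take $w_B=0$. By (R1), $\delta_B\le t+Cr^2\mu(B)$. Moreover, $\lambda\le\mu(B)$ on $2B$, and $(r\mu(B))^{d+2}\le C\Psi(B)\le Ct$.

In each case (9) follows. □

It remains to turn the cover into a network. Let $\chi$ be the tensor product cubic B-spline supported on $[-2,2]^d$. An *atom* of level $l$ is a function
$$\chi(2^lx-i)\Big(P_0(x)+\sum_{j=1}^4P_j(x)[R_j(x)]_+^3\Big),\qquad i\in\mathbb Z^d,$$
where $P_j$ and $R_j$ are polynomials of degree at most $k$. The next proof adapts the device of storing $n$ values in $\sqrt n$ blocks; see [25].

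**Lemma 6.** *A sum of $n$ atoms from at most $L$ levels belongs to $\mathcal N(\mathcal D,CL\sqrt n)$, where $\mathcal D$ and $C$ depend only on $d$ and $k$.*

**Proof.** We have $x^3=[x]_+^3-[-x]_+^3$, and both $x$ and $x^2$ are linear combinations of shifted cubes. One hidden layer therefore implements identities and products exactly. At a fixed level, there is thus a network $\mathsf A(x,\vartheta)$ of fixed size that evaluates the atom whose index and coefficients are listed in $\vartheta$.

Split the atoms by level and by the class of $i$ modulo $5$. It suffices to implement each of these at most $5^dL$ groups with width $C\sqrt n$. Atoms with a common index do not occur in our application, and we assume throughout that the indices at each level are distinct. Within a group, the supports then lie in the interiors of distinct cells of a grid.

Order the cells of a bounding box lexicographically. Cut the order into at most $\nu=\lceil\sqrt n\,\rceil$ intervals, each containing at most $\nu$ atoms. An interval is a union of at most $2d$ boxes. We obtain at most $2d\nu$ boxes with disjoint interiors. Let $\vartheta_{j,1},\dots,\vartheta_{j,\nu}$ describe the atoms in box $j$, padded with zero atoms.

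Choose tensor product cubic spline cutoffs $\zeta_j,\tilde\zeta_j$ supported inside box $j$. We require $\zeta_j=1$ on the supports of its atoms and $\tilde\zeta_j=1$ on the support of $\zeta_j$. Each cutoff is a network of fixed size. The sum of the group equals
$$\Big(\sum_j\zeta_j(x)\Big)\sum_{i=1}^\nu\mathsf A\Big(x,\sum_j\tilde\zeta_j(x)\vartheta_{j,i}\Big),$$
which has fixed depth and width at most $C\nu$. □

**Theorem 1.** *Assume (A1), (A2) or (A3), and let $\eta>0$. There is $\mathcal D=\mathcal D(d,\eta)$ such that, for all small $\epsilon>0$, some $\bar u\in\mathcal N(\mathcal D,\epsilon^{-\kappa/2-\eta})$ satisfies*
$$\bar u\ge g\ \text{ in }\Omega,\qquad\|\bar u-u\|_{W^{1,\infty}(\Omega)}\le1,\qquad\mathcal E_{app}(\bar u)\le\epsilon^2.$$

**Proof.** Write $\chi_Q=\chi(2^l\cdot-i)$, where the cube $Q$ is the support of this function.

Under (A1), extend $u$ to a $C^{1,\gamma}$ function on $\mathbb R^d$ and use a single level, with $r=2^{-l}$. On each $Q$ meeting $\overline\Omega$, let $v_Q$ be an affine Taylor polynomial of $u$ plus $Cr^{1+\gamma}$, so that $v_Q\ge u$ on $Q$. Then $\bar u=\sum\chi_Qv_Q$ satisfies
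$$0\le\bar u-u\le Cr^{1+\gamma},\qquad|\nabla(\bar u-u)|\le Cr^\gamma.$$
Thus $\mathcal E_{app}(\bar u)\le Cr^{2\gamma}$, and Lemma 6 gives width $Cr^{-d/2}$. Taking $\gamma$ close to $1$ proves the claim.

Under (A2) or (A3), take the cover of Lemma 5 and put $\sigma=t^{1/k}$. Call $Q$ *resolved* if it meets a ball $B$ of the cover, of radius $r_B$, with $\operatorname{diam}Q\le\sigma r_B$. In that case $Q\subset2B$.

Every $\chi_Q$ is a nonnegative combination of B-splines of the next level supported in $Q$. Start from the partition of unity at level $0$. Repeatedly discard the cubes that miss $\overline\Omega$ and refine the unresolved ones. This stops after $L\le C\log(2/t)$ levels. Collecting equal terms, we obtain
$$\sum_Qc_Q\chi_Q=1\ \text{ on }\overline\Omega,\qquad0\le c_Q\le C,$$
where the cubes are distinct and resolved. The upper bound holds because $c_Q\chi_Q\le1$ on $\mathbb R^d$.

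Assign each of these cubes $Q$ to a ball $B$ that resolves it. An unresolved parent of $Q$ also meets $B$, so $\operatorname{diam}Q>\sigma r_B/2$. Hence $B$ receives at most $C\sigma^{-d}$ cubes, of total volume at most $Cr_B^d$.

On $Q$, replace $g$ and the functions $a_i,b_i$ in $w_B$ by their Taylor polynomials of degree $k-1$. Then replace $[b]_+^2$ by $([b+t]_+^3-[b]_+^3)/(3t)$. Both operations change $g+w_B$ by at most $Ct$ in the norm $\|\cdot\|_{L^\infty(Q)}+\sigma r_B\|\nabla\cdot\|_{L^\infty(Q)}$. After adding a constant $Ct$, we obtain $v_Q$ such that
$$v_Q\ge g,\qquad|v_Q-u|+\sigma r_B|\nabla(v_Q-u)|\le C\delta_B\quad\text{on }Q\cap\overline\Omega.$$

Set $\bar u=\sum c_Q\chi_Qv_Q$. Then $\bar u\ge g$ and $\bar u-u=\sum c_Q\chi_Q(v_Q-u)$. Each point lies in at most $CL$ cubes. By (9),
$$\|\nabla(\bar u-u)\|_{L^2}^2\le CL\sigma^{-2}\sum_Br_B^{d-2}\delta_B^2\le CL\sigma^{-2}nt,\qquad\int_\Omega\lambda|\bar u-u|\le Cnt,$$
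$$\|\bar u-u\|_{L^\infty(\partial\Omega)}\le Ct,\qquad\|\bar u-u\|_{W^{1,\infty}}\le CL\,t^{\frac1{d+2}-\frac1k}.$$
The last bound tends to zero with $t$, since $k>d+2$. For small $t$, these estimates and Lemma 6 give
$$\mathcal E_{app}(\bar u)\le t^{1-p-(3d+3)/k},\qquad\mathcal W\le CL\,t^{-p/2-2d/k}.$$
Take $k$ large and choose $t$ so that the first bound equals $\epsilon^2$. Up to a logarithm, the width is then a power of $1/\epsilon$ with exponent
$$\frac{p+4d/k}{1-p-(3d+3)/k}.$$
This tends to $\kappa/2$ when first $k\to\infty$ and then $p\downarrow\kappa/(\kappa+2)$. The choices of $p$ and $k$ depend only on $d$, $\kappa$ and $\eta$. □

### 2.4. Statistical error

We use localization, as Lu et al. [9] do for linear equations, in the offset form of Liang, Rakhlin and Sridharan [26].

**Theorem 2.** *For fixed $\mathcal D$ and $\mathcal W,N,M\ge3$,*
$$\mathcal E_{sta}\le C\,\mathcal W^2\log\mathcal W\,\Big(\frac{\log N}N+\frac{\log M}M\Big).$$

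**Proof.** The functions $\ell_v$ and $\ell_v^\partial$ are uniformly bounded on $\mathcal P$. Moreover, $|\ell_v|\le C(|e|+|\nabla e|)$ and $|\ell_v^\partial|\le C|e|$. Let $P$ denote expectation under the appropriate uniform distribution. By (3), there is a constant $\gamma>0$ with
$$\tfrac12\mathcal R(v)\ge\gamma|\Omega|P\ell_v^2+\gamma|\partial\Omega|P(\ell_v^\partial)^2.$$
It therefore suffices to bound
$$I=\mathbb E\sup_{v\in\mathcal P}\big[(P-P_N)\ell_v-\gamma P\ell_v^2\big]$$
and its boundary analogue. The two proofs are identical.

We first bound the pseudo-dimension $V$ of $\{\ell_v\}$. The network has $S\le C\mathcal W^2$ parameters. Fix $n$ points and $n$ thresholds. Once the signs in the preceding layers are fixed at these points, the at most $n\mathcal W$ preactivations of the next layer are polynomials of bounded degree in the parameters. They have at most $(Cn\mathcal W)^S$ sign patterns [27, Theorem 8.3]. Once all these signs are fixed, the values of $v$, $\nabla v$ and $\ell_v$ at the points are also polynomials of bounded degree. Shattering thus forces $2^n\le(Cn\mathcal W)^{\mathcal DS}$, and so $V\le C\mathcal W^2\log\mathcal W$.

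Put $\tilde\ell_v=\ell_v-\frac\gamma2\ell_v^2$, so that $|\tilde\ell_v|\le K|\ell_v|$ for a constant $K$. The expression in $I$ equals $(P-P_N)\tilde\ell_v-\frac\gamma2(P+P_N)\ell_v^2$. Let $X_i$ be the sample points and $\xi_i$ independent random signs. Symmetrization gives
$$I\le\frac2N\,\mathbb E\sup_{v\in\mathcal P}Z_v,\qquad Z_v=\sum_{i=1}^N\Big(\xi_i\tilde\ell_v(X_i)-\frac\gamma2\ell_v(X_i)^2\Big).$$

Condition on the points. The class $\{\ell_v\}$ has a $1/N$-net in $L^1(P_N)$ with at most $(CN)^{C(V+1)}$ elements [27, Theorem 18.4]. Passing to this net changes the supremum by at most $C$. For each $v$, the inequality $\cosh x\le e^{x^2/2}$ gives $\mathbb E_\xi\exp(\gamma Z_v/K^2)\le1$. By Jensen's inequality, the expected maximum over the net is at most $C(V+1)\log N$. Hence $I\le C(V+1)N^{-1}\log N$. □

### 2.5. Main theorem

**Theorem 3.** *Let $u$ solve (1), and let*
$$\kappa=\begin{cases}d&\text{under (A1)},\\ \max\{\frac{d-2}2,\frac{2(d-1)}7\}&\text{under (A2)},\\ \frac{d-2}2&\text{under (A3)}.\end{cases}$$
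*For every $\eta>0$, there are a depth $\mathcal D=\mathcal D(d,\eta)$ and constants $C,\epsilon_0>0$ with the following property. If $0<\epsilon<\epsilon_0$ and*
$$\mathcal W=\lceil\epsilon^{-\kappa/2-\eta}\rceil,\qquad N,M\ge\epsilon^{-\kappa-2-3\eta},\qquad\alpha\ge\epsilon^{-2},\qquad\beta=\epsilon^{-2},$$
*then every output $u_\theta\in\mathcal P$ of training with the loss (2) satisfies*
$$\mathbb E\|u_\theta-u\|_{H^1(\Omega)}^2\le C(\epsilon^2+\mathcal E_{opt}).$$
*In particular, $\mathbb E\|u_\theta-u\|_{H^1(\Omega)}\le C\epsilon$ whenever $\mathcal E_{opt}\le\epsilon^2$.*

**Proof.** The network $\bar u$ of Theorem 1 belongs to $\mathcal P$, lies above $g$, and satisfies $\mathcal E_{app}(\bar u)+\beta\mathcal E_{app}(\bar u)^2\le2\epsilon^2$. By Theorem 2,
$$\mathcal E_{sta}\le C\epsilon^{2+\eta}\log^2(1/\epsilon)\le C\epsilon^2.$$
Since $\alpha^{-1}+\beta^{-1}\le2\epsilon^2$, Lemma 1 gives the result. □

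**Remark.** In [1], the domain is Lipschitz, the penalties are fixed, and the target is a penalized solution assumed to lie in $H^2$. Our estimates also apply in that setting. Suppose that the minimizer $u^*$ of $\mathcal L$ lies in $H^2\cap W^{1,\infty}$, and let constants depend on $\alpha,\beta$. Then $\mathcal L(v)-\mathcal L(u^*)$ is comparable to $\|v-u^*\|_{H^1}^2$. The proof of Theorem 2 applies to the differences of the loss integrands, with one additional sign for $g-v$. A cubic spline quasi-interpolant of an extension of $u^*$ has error $O(\epsilon)$, bounded $W^{1,\infty}$ norm and $O(\epsilon^{-d})$ atoms. For large $\mathcal B$, Lemma 6 then shows that width $C\epsilon^{-d/2}$ and $C\epsilon^{-d-2}\log^2(1/\epsilon)$ samples suffice.

## 3. Examples

**Example 1.** Assumption (A3) can be checked without solving (1). Under (A2), the argument for (8) shows that a contact point with $F\le0$ must satisfy $F=|\nabla F|=0$. Thus (A3) holds whenever $0$ is a regular value of $\Delta g+f$. By Sard's theorem, this is the case after adding almost any constant to $f$.

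**Example 2.** Table 1 compares the sample bounds. In three dimensions, the exponent $8$ of [1] becomes $18/7$ under (A2) and $5/2$ under (A3). The width exponent $3$ becomes $2/7$ and $1/4$, respectively.

**Table 1.** Exponent of $1/\epsilon$ in the number of samples, without logarithms and arbitrarily small losses.

| | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|
| Cheng et al. [1] | $6$ | $8$ | $2d+2$ |
| Theorem 3, (A1) | $4$ | $5$ | $d+2$ |
| Linear deep Ritz bound of [9], evaluated at $s=5/2$ | $10/3$ | $4$ | $2+2d/3$ |
| Theorem 3, (A2) | $16/7$ | $18/7$ | $(d+2)/2$ |
| Theorem 3, (A3) | $2$ | $5/2$ | $(d+2)/2$ |

## 4. Conclusion

We have lowered both the width and the number of samples required by the penalized deep Ritz method for obstacle problems, and we have included the penalty bias in the error. For smooth data, the rates exceed those given by the Sobolev regularity of the solution in every dimension, whatever singularities the free boundary has. The depth is independent of the accuracy, although it may exceed the depth used in [1]. We do not claim that the exponents are optimal, and, as in [1], we do not bound the optimization error of a specific training algorithm.

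## References

[1] X. Cheng, X. Shen, X. Wang, K. Liang, A deep neural network-based method for solving obstacle problems, Nonlinear Anal. Real World Appl. 72 (2023) 103864.

[2] F. Brezzi, W.W. Hager, P.A. Raviart, Error estimates for the finite element solution of variational inequalities, Numer. Math. 28 (1977) 431–443.

[3] X.E. Zhao, W. Hao, B. Hu, Two neural-network-based methods for solving obstacle problems, arXiv:2111.01761.

[4] A. Alphonse, M. Hintermüller, A. Kister, C.H. Lun, C. Sirotenko, A neural network approach to learning solutions of a class of elliptic variational inequalities, arXiv:2411.18565.

[5] G. Acosta, E. Belén, F.M. Bersetche, J.P. Borthagaray, A deep first-order system least squares method for the obstacle problem, arXiv:2508.19412.

[6] M. Hintermüller, J. Ning, NeRI: Neural residual iteration for elliptic operator equations and variational inequalities, arXiv:2611.18992.

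[7] A. Khan, K.-A. Mardal, S. Mishra, Mixed consistent PINNs for elliptic obstacle problems with stability analysis, arXiv:2604.01719.

[8] W. E, B. Yu, The deep Ritz method, Commun. Math. Stat. 6 (2018) 1–12.

[9] Y. Lu, H. Chen, J. Lu, L. Ying, J. Blanchet, Machine learning for elliptic PDEs: fast rate generalization bound, neural scaling law and minimax optimality, arXiv:2110.06897.

[10] P. Petersen, F. Voigtlaender, Optimal approximation of piecewise smooth functions using deep ReLU neural networks, Neural Netw. 108 (2018) 296–330.

[11] D.G. Schaeffer, Some examples of singularities in a free boundary, Ann. Scuola Norm. Sup. Pisa 4 (1977) 133–144.

[12] A. Figalli, J. Serra, On the fine structure of the free boundary for the classical obstacle problem, Invent. Math. 215 (2019) 311–366.

[13] O. Savin, H. Yu, Regularity of the singular set in the fully nonlinear obstacle problem, arXiv:1905.02308.

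[14] A. Figalli, X. Ros-Oton, J. Serra, Generic regularity of free boundaries for the obstacle problem, Publ. Math. IHÉS 132 (2020) 181–292.

[15] F. Franceschini, W. Zatoń, $C^\infty$ partial regularity of the singular set in the obstacle problem, arXiv:2102.00923.

[16] J. Cheeger, A. Naber, Lower bounds on Ricci curvature and quantitative behavior of singular sets, Invent. Math. 191 (2013) 321–339.

[17] J.F. Rodrigues, Obstacle Problems in Mathematical Physics, North-Holland, 1987.

[18] A. Petrosyan, H. Shahgholian, N. Uraltseva, Regularity of Free Boundaries in Obstacle-Type Problems, American Mathematical Society, 2012.

[19] L.A. Caffarelli, The regularity of free boundaries in higher dimensions, Acta Math. 139 (1977) 155–184.

[20] D. Kinderlehrer, L. Nirenberg, Regularity in free boundary problems, Ann. Scuola Norm. Sup. Pisa 4 (1977) 373–391.

[21] I. Blank, Sharp results for the regularity and stability of the free boundary in the obstacle problem, Indiana Univ. Math. J. 50 (2001) 1077–1112.

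[22] S. Serfaty, J. Serra, Quantitative stability of the free boundary in the obstacle problem, arXiv:1708.01490.

[23] M. Focardi, E. Spadaro, On the measure and the structure of the free boundary of the lower dimensional obstacle problem, Arch. Ration. Mech. Anal. 230 (2018) 125–184.

[24] G.S. Weiss, A homogeneity improvement approach to the obstacle problem, Invent. Math. 138 (1999) 23–50.

[25] Z. Shen, H. Yang, S. Zhang, Deep network approximation characterized by number of neurons, Commun. Comput. Phys. 28 (2020) 1768–1811.

[26] T. Liang, A. Rakhlin, K. Sridharan, Learning with square loss: localization through offset Rademacher complexity, Proceedings of COLT, 2015.

[27] M. Anthony, P.L. Bartlett, Neural Network Learning: Theoretical Foundations, Cambridge University Press, 1999.
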